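# Local Modelling with a Few Parabolas: Near-Minimax Weights for Arbitrary Scalar Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Roll, Nazin and Ljung estimate a scalar function with Lipschitz derivative at a point by minimizing an upper bound on the mean square error (MSE). Their weights follow at most two parabolic arcs, vanish elsewhere, and approach the Epanechnikov weights on large equidistant designs. We show that on other designs their worst-case MSE can exceed the linear minimax risk by any factor, and we remove this defect while keeping the simple shape. The Lipschitz constant and the noise variances are assumed known. The design only needs two distinct points besides the point of interest.

We introduce tighter convex bounds, indexed by $0<\varepsilon\le 1/2$. Their minimizers follow $O(\varepsilon^{-1/2})$ parabolic arcs, vanish outside an explicit bandwidth, and are within the factor $\min\{4,(1+6\varepsilon)^2\}$ of the linear minimax risk. We also show that the number of arcs needed to come within $1+\delta$ on all designs has exact order $\log(1/\delta)$. Seven arcs suffice for 4.2%. For $\varepsilon=1/2$ the problem is a quadratic program, the factor 4 is sharp, and the Epanechnikov limit is retained with a rate.

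## 1 Introduction: Simple Weights and Optimal Weights

A local model estimates a function value by a weighted sum of nearby observations. In the direct approach of Roll, Nazin and Ljung [1], no kernel or bandwidth is chosen. The weights solve a quadratic program (QP), and two theorems describe them. They lie on at most two parabolic arcs and are zero elsewhere [1, Theorem 4.2]. On equidistant designs they converge to the Epanechnikov weights [1, Theorem 4.1].

Neither theorem compares the estimator with the best linear estimator for the data at hand. The preliminary experiments reported in [1] indicate a gap that is mostly a few percent. This raises a question:

- Can weights of such a simple shape be guaranteed to be nearly optimal, whatever the number and location of the observations?

For a scalar function with Lipschitz derivative, our answer has three parts:

1. The QP of [1] has no such guarantee. Its loss is unbounded already for three observations.
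2. A modified criterion comes arbitrarily close to the linear minimax risk on all designs. It still selects a bandwidth automatically, and its number of arcs is bounded independently of the design.
3. A relative loss $\delta$ can always be achieved with $O(\log(1/\delta))$ arcs, and this order cannot be improved.

Section 2 states the problem and reviews earlier work. Section 3 introduces the new criteria, and Section 4 proves the main results. Section 5 contains the examples that give the lower bounds. Extensions and conclusions follow in Sections 6 and 7.

## 2 Linear Estimators and Min-Max Weights

We observe
$$y_k=f(x_k)+e_k,\qquad k=1,\dots,N,$$
at fixed points $x_k\in\mathbf R$. The $e_k$ are independent, with mean zero and known variances $\sigma_k^2>0$. The function $f$ belongs to the class $\mathcal F_L$ of functions whose derivative is Lipschitz with a known constant $L>0$. We place the point of interest at the origin.

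Throughout, a *design* is any such collection in which the $x_k$ take at least two distinct nonzero values. Repeated points are allowed.

The estimator $\sum_k\alpha_ky_k$ of $f(0)$ has unbounded bias on affine functions unless
$$\sum_k\alpha_k=1,\qquad \sum_k\alpha_kx_k=0. \tag{1}$$
We call such weights *feasible*. The *linear minimax risk* is
$$R=\min_\alpha\ \sup_{f\in\mathcal F_L}E\Big(\sum_k\alpha_ky_k-f(0)\Big)^2 .$$
The method of [1], developed further in [2], minimizes the upper bound
$$\bar U(\alpha)=\frac{L^2}{4}\Big(\sum_k|\alpha_k|x_k^2\Big)^2+\sum_k\sigma_k^2\alpha_k^2 \tag{2}$$
subject to (1). Criteria of this kind were studied earlier by Sacks and Ylvisaker [3].

We say that weights *lie on $J$ arcs* if there are at most $J$ disjoint intervals such that $\sigma_k^2\alpha_k$ is a polynomial of degree at most two in $x_k$ on each interval, and $\alpha_k=0$ outside their union. In these terms, [1, Theorem 4.2] gives two arcs.

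The efficiency of simple weights has mainly been studied asymptotically. See [4, 5] for regular designs, and [6] for rates under vanishing or exploding design densities. The exact minimax weights are characterized by the theory of Donoho [7] and are computed numerically by Imbens and Wager [8].

In the white noise model, the exact kernel was found by Zhao [9] at an interior point and by Gao [10] at a boundary point. It has infinitely many parabolic pieces, which reflects the chattering in Fuller's control problem [11]. For chattering in continuous time, the loss from allowing only finitely many switches is known to decrease exponentially [12]. Theorem 4.4 below is a statement of that type which holds uniformly over designs, where self-similarity is not available.

## 3 A Family of Tighter Min-Max Problems

For feasible weights, define the Peano kernel
$$W(t)=\sum_k\alpha_k(x_k-t)_+-(-t)_+ .$$
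It is continuous, piecewise linear and compactly supported. The bias equals $\int Wf''$, so the worst-case bias is $L\int|W|$ (cf. [5]). For $0\le\varepsilon\le1/2$, put
$$Z=W-\varepsilon\,(tW)',\qquad B_\varepsilon(\alpha)=\int|Z|\,dt,\qquad U_\varepsilon(\alpha)=L^2B_\varepsilon(\alpha)^2+\sum_k\sigma_k^2\alpha_k^2. \tag{3}$$
Explicitly,
$$Z(t)=\sum_{x_k>t}\alpha_k\big((1-\varepsilon)x_k-(1-2\varepsilon)t\big),\qquad t>0, \tag{4}$$
and the mirror image of this formula holds for $t<0$.

Let $\alpha^\varepsilon$ be the unique feasible minimizer of $U_\varepsilon$, and let $R_\varepsilon$ be the minimum. Since $U_0$ is the exact worst-case MSE, $R_0=R$. Strong convexity gives
$$U_\varepsilon(\alpha)-R_\varepsilon\ \ge\ \sum_k\sigma_k^2(\alpha_k-\alpha_k^\varepsilon)^2 \tag{5}$$
for all feasible $\alpha$. The same inequality holds for $\bar U$ and its minimizer.

**Lemma 3.1** *For feasible weights, $U_0\le U_\varepsilon\le U_{1/2}\le\bar U$.*

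*Proof:* Almost everywhere,
$$Z\operatorname{sgn}W=|W|-\varepsilon\,(t|W|)'. \tag{6}$$
Integration gives $B_\varepsilon\ge B_0$. As $B_\varepsilon$ is convex in $\varepsilon$, it is therefore nondecreasing. Finally, (4) gives $B_{1/2}\le\frac12\sum|\alpha_k|x_k^2$. ∎

For $\varepsilon=1/2$, the function $Z$ is constant between neighbouring points of $\{0,x_1,\dots,x_N\}$. The problem is then a QP with $O(N)$ variables, like that of [1].

In general, $Z$ is linear on each such interval. If its end values are $p$ and $q$, the mean of $|Z|$ there is $\inf_{s>|p-q|}\frac14\big(s+(p+q)^2/s\big)$. The problem is thus a second-order cone program with $O(N)$ variables.

**Lemma 3.2** *Let $\alpha$ be feasible and $c=L^2B_\varepsilon(\alpha)$. Then $\alpha=\alpha^\varepsilon$ if and only if there are numbers $\mu_1,\mu_2$ and a measurable function $u$, with $|u|\le c$ and $uZ=c|Z|$, such that*
$$\sigma_k^2\alpha_k=g(x_k),\qquad g(x)=\mu_1+\mu_2x-\int_0^x\big((1-\varepsilon)x-(1-2\varepsilon)t\big)u(t)\,dt. \tag{7}$$
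*In that case $\mu_1=R_\varepsilon>0$ and $c>0$.*

*Proof:* By (4), this is the subgradient condition for the convex problem, with multipliers $\mu_1,\mu_2$ for (1). Multiplying (7) by $\alpha_k$ and summing gives $\sum\sigma_k^2\alpha_k^2=\mu_1-cB_\varepsilon$, so $\mu_1=R_\varepsilon>0$.

If $c=0$, then $W=0$, and all weights away from the origin vanish. The function $g$ is then affine with two zeros, which contradicts $\mu_1>0$. ∎

Put $v(t)=\mu_2-(1-\varepsilon)\int_0^tu$. Almost everywhere,
$$g'=v-\varepsilon tu,\qquad v'=-(1-\varepsilon)u. \tag{8}$$
In particular, $g''=-u$ on any interval where $u$ is constant. For $t\ge0$ we also have
$$D(t):=c\int_t^\infty|Z|+\sum_{x_k>t}\sigma_k^2\alpha_k^2=v(t)W(t)-g(t)W'(t+). \tag{9}$$
Indeed, both sides vanish for large $t$, have derivative $-uZ$ between design points, and have the same jumps. The quantity $D(t)$ is the part of $R_\varepsilon$ incurred to the right of $t$.

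## 4 Properties of the Weights

The main result combines the shape property of [1] with a guarantee that holds for every design.

**Theorem 4.1** *Consider any design, and let $0<\varepsilon\le1/2$. Let $m$ be a positive integer with $\sin^2\frac{\pi}{4m+2}\le\varepsilon$, and put $c=L^2B_\varepsilon(\alpha^\varepsilon)$.*

*(a) The weights $\alpha^\varepsilon$ lie on $2m+1$ arcs. More precisely, $\sigma_k^2\alpha_k^\varepsilon=g(x_k)$ for a continuous function $g$ with $g(0)=R_\varepsilon$, whose support consists of at most $2m+1$ intervals, on each of which $g''=c$ or $g''=-c$. The support lies in $[-h,h]$, where*
$$h^2=\frac1\varepsilon\left(\frac{2g(0)}{c}+\frac{g'(0)^2}{(1-\varepsilon)c^2}\right). \tag{10}$$

*(b) The worst-case MSE of $\alpha^\varepsilon$ over $\mathcal F_L$ is at most $R_\varepsilon$, and*
$$R\le R_\varepsilon\le\min\{4,(1+6\varepsilon)^2\}\,R,\qquad R_\varepsilon\le\min\bar U. \tag{11}$$
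*For $\varepsilon=1/2$, the constant 4 cannot be reduced.*

**Remark.** Every $\varepsilon\ge1/4$ gives three arcs, one more than in [1]. As there, the bandwidth is expressed by three numbers obtained from the solution.

### 4.1 The shape of the weight curve

We describe the positive half-axis. The negative one follows by reflection. The next lemma includes the exact problem $\varepsilon=0$.

**Lemma 4.2** *Let $0\le\varepsilon\le1/2$ and $\alpha=\alpha^\varepsilon$. After a change of $u$ on the set where $Z=0$, there are $n\ge0$ and points*
$$0=z_0=\xi_0\le\xi_1<z_1<\xi_2<\dots<\xi_n<z_n<\xi_{n+1}=z_{n+1}$$
*(just $0<\xi_1=z_1$ if $n=0$) with the following properties.*

*(i) Relation (7) holds for $0\le x_k\le z_{n+1}$, and $\alpha_k=0$ for $x_k\ge z_{n+1}$.*

*(ii) For $0\le j\le n$, we have $g(z_{j+1})=0$. On $(z_j,z_{j+1})$, the function $(-1)^jg$ is positive and $(-1)^jW$ is convex. On $(\xi_j,\xi_{j+1})$, we have $u=(-1)^jc$ and $(-1)^jZ\ge0$.*

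*(iii) For $1\le j\le n$, both $(-1)^jW(z_j)$ and $s_j:=(-1)^jg'(z_j)/c$ are positive.*

*(iv) If $\varepsilon=1/2$ and all $x_k>0$, then $\xi_1\le\min_kx_k$.*

*Proof:* Let $T$ be the largest positive design point with nonzero weight, or $T=0$ if there is none. Then $g(0)>0$ and $g(T)\ne0$.

*The zeros of $g$.* If $g(z)=0$ with $0<z<T$, then (9) and (6) give
$$v(z)W(z)=D(z)>c\int_z^\infty|Z|\ge c\varepsilon z|W(z)|.$$
So $v(z)$ and $W(z)$ have the same nonzero sign, and $|v(z)|>c\varepsilon z$. By (8), $g'$ has this sign and is bounded away from zero near $z$. Hence $g$ has finitely many zeros $z_1<\dots<z_n$ in $(0,T)$, it changes sign at each, and $(-1)^jW(z_j)>0$.

On $t>0$ we have $W''=\sum\alpha_k\delta_{x_k}$, and $\alpha_k$ has the sign of $g(x_k)$. Thus $(-1)^jW$ is convex on $[z_j,z_{j+1}]$ for $j<n$, and on $[z_n,\infty)$ for $j=n$. Also, $W$ is linear near each of $z_1,\dots,z_n$.

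*The sign of $Z$.* Write $Z=(1-\varepsilon)W-\varepsilon tW'$. On $[z_n,T)$ the function $(-1)^nW$ is positive and strictly decreasing, so $(-1)^nZ>0$ there. For $1\le j<n$, the convex function $(-1)^jW$ passes from a positive value at $z_j$ to a negative value at $z_{j+1}$, so its slope at $z_j$ is negative. It follows that $(-1)^jZ>0$ near $z_j$ for all $1\le j\le n$.

Now fix $0\le j<n$, and write $\tilde W=(-1)^jW$ and $\tilde Z=(-1)^jZ$ on $(z_j,z_{j+1})$. On the final part of this interval, where $\tilde W'\ge0$, we have $\tilde W<0$ and hence $\tilde Z<0$. On the initial part, where $\tilde W'<0$,
$$d\tilde Z=(1-2\varepsilon)\tilde W'\,dt-\varepsilon t\,d\tilde W'\le0.$$
If $\varepsilon<1/2$, the decrease is strict. There is then a point $\xi_{j+1}\in[z_j,z_{j+1})$ such that $\tilde Z$ is positive before it and negative after it. For $j\ge1$ we have $\xi_{j+1}>z_j$.

If $\varepsilon=1/2$, then $\tilde Z$ may vanish on one intermediate interval. This interval has no design point in its interior, since each such point causes a strict jump. On it, replace $u$ by a function with the same integral that equals first $(-1)^jc$ and then $-(-1)^jc$. Call the switching point $\xi_{j+1}$.

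Since $g=\mu_1+xv$ when $\varepsilon=1/2$, the function $g$ is unchanged outside that interval. The new $u$ therefore still satisfies Lemma 3.2. It creates no new zero of $g$, because we have shown that $Z\ne0$ near every zero in $(0,T)$.

In the situation of (iv), feasibility forces a negative weight, so $n\ge1$. Moreover $Z=0$ on $(0,\min x_k)$, by (1) and (4). This is then the intermediate interval for $j=0$, which proves (iv).

*The last arc.* Finally, replace $u$ by $(-1)^nc$ on $(T,\infty)$. The integral kernel in (7) is nonnegative, so this cannot increase $(-1)^ng$. The new $g$ is a parabola on $(\xi_n,\infty)$ and has a first zero $z_{n+1}>T$. The old $g$ was nonzero on $(T,z_{n+1})$, so this interval contains no design point. This gives (i). ∎

For $1\le j<n$, write
$$a=\xi_{j+1}-z_j,\qquad b=z_{j+1}-\xi_{j+1}.$$
The function $|g|/c$ has second derivative $-1$ on the first of these two intervals and $+1$ on the second. By (8), its slope jumps by $2\varepsilon\xi_{j+1}$ between them. Matching values and slopes gives
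$$s_ja-\frac{a^2}2=s_{j+1}b+\frac{b^2}2,\qquad a-s_j=s_{j+1}+b+2\varepsilon\xi_{j+1}. \tag{12}$$

*Proof of Theorem 4.1(a):* We count the arcs by a rotation argument, similar to Galperin's count of elastic collisions [13].

Put $p_j=z_j+s_j$, $A=a-s_j$ and $A'=s_{j+1}+b$. By (12), $0<A<s_j$, and clearly $A'>s_{j+1}$. Since $\xi_{j+1}=p_j+A$ and $p_{j+1}=\xi_{j+1}+A'$, the second equation in (12) gives
$$p_{j+1}=(1-2\varepsilon)p_j+2(1-\varepsilon)A,\qquad A'=-2\varepsilon p_j+(1-2\varepsilon)A.$$
Write $\varepsilon=\sin^2\theta$ with $0<\theta\le\pi/4$. These two equations become
$$p_{j+1}\sin\theta+iA'\cos\theta=e^{-2i\theta}\,(p_j\sin\theta+iA\cos\theta).$$

The numbers $\zeta_j=p_j\sin\theta+is_j\cos\theta$ lie in the open first quadrant, and we have shown that $\arg\zeta_{j+1}<\arg\zeta_j-2\theta$. Since $p_1>s_1$, we also have $\arg\zeta_1<\pi/2-\theta$. If $n\ge1$, it follows that $(2n-1)\theta<\pi/2$. As $\theta\ge\pi/(4m+2)$, this gives $n\le m$.

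Set $g=0$ beyond $z_{n+1}$, and treat the negative half-axis in the same way. The two pieces with $j=0$ lie on the same parabola $\mu_1+\mu_2x-cx^2/2$. There are therefore at most $2m+1$ arcs.

For the bandwidth, consider on $(0,z_{n+1})$ the function
$$H=v^2+2(1-\varepsilon)ug+\varepsilon(1-\varepsilon)c^2t^2.$$
By (8), $H$ is constant on each arc. At each switch, $ug$ changes from positive to negative, so $H$ decreases. Since $g(z_{n+1})=0$,
$$\varepsilon(1-\varepsilon)c^2z_{n+1}^2\le H(0+)\le\mu_2^2+2(1-\varepsilon)c\mu_1 .$$
This is (10), because $\mu_1=g(0)$ and $\mu_2=g'(0)$. ∎

### 4.2 The risk guarantee

The guarantee rests on the fact that the oscillations of the exact solution contract at a rate independent of the design.

**Lemma 4.3** *Apply Lemma 4.2 to the exact weights $\alpha^0$. For $1\le j<n$,*
$$D(z_{j+1})\le\tfrac1{12}D(z_j),\qquad D(\xi_{j+1})\le\tfrac16D(z_j). \tag{13}$$
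*Moreover, $B_\varepsilon(\alpha^0)\le(1+6\varepsilon)B_0(\alpha^0)$ for $0\le\varepsilon\le1/2$.*

*Proof:* For the exact problem $Z=W$, so $W$ vanishes at each $\xi_j>0$. The function $|W|$ is concave on $[\xi_j,z_j]$. On $[z_j,\xi_{j+1}]$ it is convex and nonincreasing.

Fix $1\le j<n$ and put $r=b/a$. Solving (12) with $\varepsilon=0$ gives
$$s_j=\frac{a(1+2r-r^2)}{2(1+r)},\qquad s_{j+1}=\frac{a(1-2r-r^2)}{2(1+r)}.$$
Since $s_{j+1}>0$, we have $r<\rho:=\sqrt2-1$. Let $w=|W'(\xi_{j+1}+)|$, which is positive. Convexity gives
$$(-1)^jW(t)\ge w(\xi_{j+1}-t),\qquad z_j\le t\le z_{j+1}. \tag{14}$$
Thus $|W(z_j)|\ge wa$, while $|W|\le wb$ on $[\xi_{j+1},z_{j+1}]$.

By (9), $D(z_j)=cs_j|W(z_j)|$ and $D(\xi_{j+1})=cw(s_ja-a^2/2)$. Hence
$$\frac{D(z_{j+1})}{D(z_j)}\le\frac{r(1-2r-r^2)}{1+2r-r^2},\qquad \frac{D(\xi_{j+1})}{D(z_j)}\le\frac{r-r^2}{1+2r-r^2}.$$
The first fraction is at most $1/12$ exactly when $(1-5r)^2\ge2r^2(1-6r)$. This is clear for $r\ge1/6$, and otherwise follows from $(1-5r)^2\ge4r(1-6r)$. The second is at most $1/6$ because $1-4r+5r^2>0$. This proves (13).

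Next, let $I_j$ and $M_j$ be the integral and the maximum of $|W|$ on $[\xi_j,\xi_{j+1}]$. For $1\le j<n$ we have $M_{j+1}\le wb\le\rho M_j$. Concavity on $[\xi_j,z_j]$ and (14) give $I_j\ge\frac12(\xi_{j+1}-\xi_j)wa$. Therefore
$$(\xi_{j+1}-\xi_j)M_{j+1}\le2\rho I_j.$$

If $n\ge1$ and $\xi_1>0$, then (14) also holds for $j=0$, and gives $I_0\ge w\xi_1^2/2$. After $\xi_1$, the function $|W|$ rises from $0$ to $M_1$ with slope at most $w$, so $I_1\ge M_1^2/(2w)$. Hence
$$\xi_1M_1\le2\sqrt{I_0I_1}\le\tfrac32I_0+\tfrac23I_1,$$
which is trivially true also when $\xi_1=0$. Since $\frac23+2\rho<\frac32$, we obtain
$$\sum_{j=1}^n\xi_jM_j\le\frac1{1-\rho}\sum_{j=0}^{n-1}(\xi_{j+1}-\xi_j)M_{j+1}\le3\int_0^\infty|W|. \tag{15}$$

Now form $Z$ from this $W$, with any $0\le\varepsilon\le1/2$. The quantity
$$Z\operatorname{sgn}W=(1-\varepsilon)|W|-\varepsilon t|W|'$$
can be negative only where $|W|$ increases, that is, on an initial part of some $[\xi_j,z_j]$ with $j\ge1$. There, concavity gives $|W|\ge(t-\xi_j)|W|'$, and so $Z\operatorname{sgn}W\ge-\varepsilon\xi_j|W|'$. By (6) and (15),
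$$\int_0^\infty|Z|\le\int_0^\infty|W|+2\varepsilon\sum_{j=1}^n\xi_jM_j\le(1+6\varepsilon)\int_0^\infty|W|.$$
Adding the negative half-axis completes the proof. ∎

*Proof of Theorem 4.1(b):* Lemma 4.3 gives $R_\varepsilon\le U_\varepsilon(\alpha^0)\le(1+6\varepsilon)^2R$. By Lemma 3.1, it remains to prove $R_{1/2}\le4R$. Sharpness is shown in Section 5.2.

*Step 1: a bump with a prescribed zero.* For $0<r\le1$ we construct $G_r\in\mathcal F_2$ that vanishes at $r$ and outside $(-1,1)$, with $G_r(0)\ge r/2$.

Put $\tau=(2-\sqrt2)(1-r)$. Divide $[-1,1]$ into consecutive intervals of lengths
$$l_1=\frac{2(1-\tau)}{2-\tau},\qquad l_2=2-l_1-\tau,\qquad l_3=\tau.$$
Then $l_3\le l_1\le1$ and $l_2^2=l_1^2+l_3^2$. Starting from $G_r(-1)=0$, let $G_r'$ be a tent function with slopes $\pm2$ on each interval, with signs $+,-,+$. The tents have areas $l_i^2/2$, so $G_r(1)=0$.

On the second half of the middle interval, $G_r(x)=(x-1+\tau)^2-\tau^2/2$. Since $l_2\ge\sqrt2\,\tau$, this half contains the zero $1-\tau-\tau/\sqrt2=r$. The first half contains the origin, and
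$$G_r(0)=\frac{l_1^2}2-(1-l_1)^2=1-\frac2{(2-\tau)^2}.$$
This expression is concave in $r$, and equals $0$ at $r=0$ and $1/2$ at $r=1$. Hence $G_r(0)\ge r/2$.

*Step 2: a smooth function dominated by $g$.* Take $g$ from Lemma 3.2 with $\varepsilon=1/2$, without the later modifications. Then $\bar g=2g/c$ has the form $\bar g(x)=p+x\phi(x)$, where $p>0$ and $\phi$ is 1-Lipschitz. We find $\bar f\in\mathcal F_2$ with $|\bar f|\le|\bar g|$ and $\bar f(0)\ge p/2$.

Suppose first that $\bar g$ has no zero in $(-d,d)$, where $d=\sqrt p$. Then $\phi(d)\ge-d$, so $\phi(x)\ge x-2d$ and $\bar g(x)\ge(d-x)^2$ on $[0,d]$. By reflection, $\bar g(x)\ge(d-|x|)^2$ on $[-d,d]$. Take $\bar f(x)=d^2G_1(x/d)$. Taylor's formula at $\pm d$ gives $|\bar f(x)|\le(d-|x|)^2$ on this interval.

Otherwise, after a reflection, $\bar g(y)=0$ for some $0<y<\sqrt p$. Put $d=p/y>y$. Then $\bar g(x)=d(y-x)+x(\phi(x)-\phi(y))$, so
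$$|\bar g(x)|\ge|x-y|\,(d-|x|),\qquad |x|\le d.$$
Take $\bar f(x)=d^2G_{y/d}(x/d)$, which vanishes at $y$ and $\pm d$. The error formula for linear interpolation, with nodes $y$ and the endpoint nearest to $x$, gives $|\bar f(x)|\le|x-y|(d-|x|)$ for $|x|\le d$.

In both cases $\bar f(0)\ge p/2$, and $\bar f=0$ outside $[-d,d]$.

*Step 3: the lower bound.* We use the standard argument based on a one-dimensional subproblem (cf. [7]). The function $f=c\bar f/2$ belongs to $\mathcal F_c$, and satisfies $|f|\le|g|$ and $f(0)\ge R_{1/2}/2$. By the Cauchy–Schwarz inequality and (7),
$$\frac{R_{1/2}}2\le cB_0(\alpha^0)+\sum_k|\alpha_k^0f(x_k)|\le\sqrt R\,\Big(\frac{c^2}{L^2}+\sum_k\frac{g(x_k)^2}{\sigma_k^2}\Big)^{1/2}=\sqrt{R\,R_{1/2}}.$$
Thus $R_{1/2}\le4R$. ∎

### 4.3 How many arcs are needed?

Theorem 4.1 reaches a relative loss $O(m^{-2})$ with $2m+1$ arcs by solving a single convex program. Combining it with the contraction (13) makes the loss exponentially small.

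**Theorem 4.4** *(a) For every design and every integer $m\ge1$, there are feasible weights on $2m+3$ arcs whose worst-case MSE is at most $(1+6\cdot12^{-m})R$.*

*(b) For every integer $J\ge1$, there are a design and a constant $L$ for which all weights on $J$ arcs have worst-case MSE at least $(1+16^{-3J})R$.*

*Hence the least number of arcs that achieves $(1+\delta)R$ on all designs is of order $\log(1/\delta)$ as $\delta\to0$.*

**Remark.** Seven arcs always suffice to come within 4.2% of the linear minimax risk, and nine arcs to come within 0.35%.

*Proof:* Part (b) is proved in Section 5.3. For (a), start from $\alpha^0$, with $c=L^2B_0(\alpha^0)$. If $n\le m+1$, leave the positive half-axis unchanged. Otherwise put $\xi=\xi_{m+1}$. By (13),
$$D(\xi)\le\tfrac16\,12^{1-m}D(z_1)\le2\cdot12^{-m}D(0). \tag{16}$$
Write $D(\xi)=cI+V$, where $I=\int_\xi^\infty|W|$ and $V$ is the variance contributed by the points $x_k>\xi$.

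The weights at these points have sum $\omega=-W'(\xi+)\ne0$, and their first moment about $\xi$ is $W(\xi)=0$. Divided by $\omega$, they are therefore feasible for estimating $f(\xi)$ from the points $x_k>\xi$. In particular, there are at least two distinct such points. Give this smaller problem the Lipschitz constant $\sqrt{c/I}$. Its linear minimax risk is then at most $D(\xi)/\omega^2$.

Solve the smaller problem with $\varepsilon=1/2$. By the count in Theorem 4.1(a) and Lemma 4.2(iv), the solution lies on one arc. Multiply it by $\omega$ and substitute it for the old weights on $x_k>\xi$. This preserves (1) and leaves $W$ unchanged for $t\le\xi$.

By (11), the new values $I'$ and $V'$ satisfy $cI'^2/I+V'\le4D(\xi)$. With $\Delta=I'-I$, this reads
$$2c\Delta+\frac{c\Delta^2}{I}+V'-V\le3D(\xi). \tag{17}$$

Treat the negative half-axis in the same way. The resulting weights lie on $2m+3$ arcs. With sums taken over the modified sides, the worst-case MSE increases by
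$$2c\sum\Delta+L^2\Big(\sum\Delta\Big)^2+\sum(V'-V).$$
Since $L^2\sum I\le c$, the Cauchy–Schwarz inequality bounds the middle term by $c\sum\Delta^2/I$. By (17), the increase is at most $3\sum D(\xi)$. The values $D(0)$ of the two half-axes add up to at most $R$, so (16) completes the proof. ∎

### 4.4 The Epanechnikov weights

The new QP retains the limit in [1, Theorem 4.1]. The following finite-sample version holds for both QPs.

Let $h_E>0$ be the unique solution of
$$\frac{L^2}4\sum_k\sigma_k^{-2}x_k^2\,(h_E^2-x_k^2)_+=1. \tag{18}$$
Put $t_k=x_k/h_E$, $K_k=(1-t_k^2)_+$ and $S_j=\sum_k\sigma_k^{-2}t_k^jK_k$.

**Theorem 4.5** *Suppose that $\gamma=S_1/S_2$ satisfies $|\gamma|\le1$. Let*
$$\beta_k=\lambda\sigma_k^{-2}(1-\gamma t_k)K_k,\qquad \lambda=(S_0-\gamma^2S_2)^{-1},$$
*be the local linear Epanechnikov weights. If $\alpha$ minimizes either $U_{1/2}$ or $\bar U$ subject to (1), then*
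$$\sum_k\sigma_k^2(\alpha_k-\beta_k)^2\le\lambda\,\frac{S_1^2}{S_0S_2}. \tag{19}$$
*In particular, $\alpha=\beta$ if the design and the variances are symmetric about the origin.*

*Proof:* The weights $\beta$ are feasible and nonnegative. Equation (18) says that $(Lh_E^2/2)^2=1/S_2$. By the Cauchy–Schwarz inequality, the first term of $\bar U(\beta)$ is at most $\lambda^2\sum\sigma_k^{-2}(1-\gamma t_k)^2t_k^2K_k$. Adding the variance gives
$$\bar U(\beta)\le\lambda^2\sum_k\sigma_k^{-2}(1-\gamma t_k)^2K_k=\lambda.$$

For a lower bound, let $\psi(t)=1$ for $|t|\le h_E$, and $\psi(t)=-h_E^2/t^2$ otherwise. For any feasible $\alpha$ and $\varepsilon=1/2$, formula (4) gives $\int\psi Z=\frac12h_E^2(1-\sum\alpha_kK_k)$. Hence
$$1\le\sqrt{S_2}\,LB_{1/2}(\alpha)+\sum_k\alpha_kK_k\le\sqrt{S_0\,U_{1/2}(\alpha)},$$
where we used $S_2+\sum\sigma_k^{-2}K_k^2=S_0$.

Both criteria are thus at least $1/S_0$ on the feasible set, and at most $\lambda$ at $\beta$. By (5), the left side of (19) is at most $\lambda-1/S_0$, which equals the right side. ∎

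**Remark.** Take the equidistant design of [1], with spacing $1/(N-1)$, common variance $\sigma^2$ and a fixed interior point of interest. Put
$$h_N=\Big(\frac{15\sigma^2}{L^2(N-1)}\Big)^{1/5},\qquad \nu=(N-1)h_N.$$
The functions $t^j(1-t^2)_+$ are continuous and have derivatives of bounded variation. Their Riemann sums therefore have errors of second order in the step. This gives $h_E=h_N(1+O(\nu^{-2}))$, $\gamma=O(\nu^{-2})$ and $\lambda=\frac{3\sigma^2}{4\nu}(1+O(\nu^{-2}))$. By (19), for both QPs and uniformly in $k$,
$$\alpha_k=\frac3{4\nu}\Big[\big(1-x_k^2/h_N^2\big)_++O(N^{-6/5})\Big].$$
This recovers [1, Theorem 4.1] with a rate.

## 5 Three Examples

### 5.1 The original QP can lose any factor

Let $L=2$, $q\ge4$ and $\eta=q^{-2}$. Take the points $x_1=1$, $x_2=1+\eta$ and $x_3=-q$, all with $\sigma_k=\eta$.

Linear extrapolation from $x_1$ and $x_2$ has worst-case bias $1+\eta$ and variance $(1+\eta)^2+1$. Hence $R<4$.

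Linear interpolation between $x_1$ and $x_3$ gives $\bar U\le(q+1)^2$. The minimizer of (2) therefore has $|\alpha_2|\le q+1$. Its bias for $f(x)=(x-1)(x+q)$ is
$$q+\alpha_2\eta(q+1+\eta)\ge q-2.$$
Its true worst-case MSE thus exceeds $\frac14(q-2)^2R$, and the ratio is unbounded as $q\to\infty$. The new QP guarantees $4R$ on the same data.

### 5.2 The factor 4 is sharp

Take the four points $\pm1$ and $\pm(1+\eta)$, with $\sigma_k=\eta^2$. By Theorem 4.5, the weights $\alpha^{1/2}$ are nonnegative. Their bias for $f(x)=Lx^2/2$ is therefore at least $L/2$.

Now put the weight $\frac12+\frac1{4\eta}$ at $\pm1$ and the weight $-\frac1{4\eta}$ at $\pm(1+\eta)$. Then $W(t)=\frac14-\frac{|t|}2$ on $[-1,1]$, and $B_0=(1+\eta)/4$. The variance is $O(\eta^2)$, so $R\le L^2/16+O(\eta)$.

As $\eta\to0$, the worst-case MSE of $\alpha^{1/2}$ divided by $R$ tends to 4, and so does $R_{1/2}/R$.

### 5.3 Logarithmically many arcs are necessary

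We prove Theorem 4.4(b). Let $N=3J+1$, and set
$$x_k=1-\tfrac9{10}2^{1-k},\qquad \sigma_k^2=\tfrac1{250},\qquad \alpha_k=\tfrac54\big(-\tfrac14\big)^{k-1}\qquad(k<N),$$
$$x_N=1-2^{1-N},\qquad \sigma_N^2=\tfrac1{30},\qquad \alpha_N=\big(-\tfrac14\big)^{N-1}.$$
Then $\sum_{k>j}\alpha_k=(-1/4)^j$ for $0\le j<N$. Consequently, for $0\le j\le N-2$, the graph of $\sum\alpha_k(x_k-t)_+$ over $[1-2^{-j},1-2^{-j-1}]$ is a triangle of sign $(-1)^{j+1}$ with zero end values. In particular, $\alpha$ is feasible. Choose $L$ so that $L^2B_0(\alpha)=1$.

Define a self-similar spline of Fuller's type on $[0,1)$ by
$$g(x)=\frac1{30}-\frac x3+\frac{x^2}2\quad\text{on }[0,\tfrac12],\qquad g\Big(\frac{1+x}2\Big)=-\frac{g(x)}4.$$
It is continuously differentiable, and $g''=-\operatorname{sgn}W$ almost everywhere on $(0,x_N)$. Since $g(1/10)=1/200$ and $g(0)=1/30$, we have $g(x_k)=\sigma_k^2\alpha_k$ for all $k$. Lemma 3.2 shows that $\alpha=\alpha^0$ and $R=1/30$.

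Weights on $J$ arcs cannot alternate strictly in sign at $3J+1$ points. One arc would have to contain four consecutive points, and a quadratic cannot change sign three times. Such weights therefore differ from $\alpha^0$ by at least $|\alpha_k^0|$ in some coordinate. If they are feasible, (5) shows that their excess MSE is at least
$$\min_k\sigma_k^2(\alpha_k^0)^2=16^{1-N}/30=16^{-3J}R.$$
Otherwise their worst-case MSE is infinite. ∎

The example also shows that the number of arcs of the exact minimax weights has no bound independent of the design.

## 6 Extensions

### 6.1 Nonlinear estimators

For Gaussian noise, a linear functional and a convex, symmetric function class, the linear minimax MSE is at most $5/4$ times the minimax MSE over all estimators [7]. With Gaussian noise, the upper bounds in Theorems 4.1(b) and 4.4(a) therefore hold relative to the unrestricted minimax risk, with an additional factor $5/4$.

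### 6.2 Random regressors

If the regressors are random and independent of the noise, the results apply conditionally on each realization that has two distinct nonzero points. The regressors need not have a density or be mutually independent. Regressors that contain past outputs are not covered by this argument.

## 7 Conclusions

For a scalar function with Lipschitz derivative, and known $L$ and noise variances, simple weights can be nearly optimal on every design:

- The criterion $U_\varepsilon$ keeps the automatic bandwidth and the parabolic shape of [1], and its guaranteed bound is never larger.
- That bound is within $\min\{4,(1+6\varepsilon)^2\}$ of the linear minimax risk. The original QP has no bound of this kind.
- The number of arcs needed for a relative loss $\delta$ on all designs has order $\log(1/\delta)$.

The constant 6 in (11) and the exponential bases in Theorem 4.4 are not claimed to be optimal. The proofs use the ordering of the real line and the piecewise convexity of $W$. They do not cover higher smoothness or vector regressors.
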